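\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ct}{\mathbf{ct}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\emp}{\varnothing}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\var}{Var}
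\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{A Berry--Esseen Theorem for Mutation Systems,\\ Uniform in the Tuple Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mutation system repeatedly replaces a randomly chosen symbol of a word by a random word of bounded length. Such systems model data stored in the DNA of a living organism. Koram and Elishco proved a central limit theorem (CLT) for the numbers of $k$-tuples after $n$ mutations. In their theorem $k$ is fixed, no rate is given, symbols cannot be deleted, and all symbols have the same mean replacement length.

We remove these four restrictions. We assume that the mean replacement matrix of single symbols is irreducible, that its leading eigenvalue exceeds one, and that a ratio $\rho$ determined by its eigenvalues is less than $1/2$. Conditioned on the word being non-empty, every linear statistic of the $k$-tuple counts is then within Kolmogorov distance $C(D/\sigma_n)^{\gamma}$ of a normal law. Here $\sigma_n>0$ is its asymptotic standard deviation, $D$ is the largest possible contribution of at most $k$ consecutive tuples, and $C$ does not depend on $n$, on $k$, or on the statistic. The exponent is $\gamma=1$ if $\rho<0$, and any $\gamma\in(0,1-2\rho)$ otherwise. No exponent above $\min\{1,1-2\rho\}$ is possible in general. As a consequence, the normalized count of a long word that cannot overlap itself is asymptotically normal if and only if $n$ times its limiting frequency diverges. For fixed $k$, irreducibility can be weakened to the leading eigenvalue being simple with a positive left eigenvector.
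\end{abstract}

\section{Introduction}\label{sec:intro}
A mutation system is a random process on words over a finite alphabet. At every step one position is chosen uniformly, and the symbol there is replaced by a random word whose law depends on that symbol. Substitutions, insertions, duplications and deletions of single symbols all have this form. The model is used to study \emph{in vivo} DNA storage, where a stored sequence keeps changing after it has been written \cite{lou,elishco}. Its basic observables are the numbers of occurrences of the words of length $k$, called $k$-tuples.

The first results on these counts were laws of large numbers. Lou \emph{et al.} \cite{lou} proved almost sure convergence of the frequencies under duplications and substitutions, and Elishco \cite{elishco} identified the limit for a wider class of laws through a $k$-substitution matrix $\bM^{(k)}$. In continuous time the process is a random context-free grammar in the sense of Malyshev \cite{malyshev}; see \cite{petrov} for grammars that can die out.

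The work closest to ours is that of Koram and Elishco \cite{KE}, who proved a CLT for the vector of $k$-tuple counts with $k$ fixed. They assume that the mean replacement length is the same for all symbols, that $\bM^{(k)}$ is irreducible and has a spectral gap, and that the frequencies of $(2k-1)$-tuples converge. They also assume that $\bM^{(k)}$ is diagonalizable, and sketch how to relax this. Deletions are not covered: a deletion brings distant symbols together, so the mean evolution of the $k$-tuples is no longer described by a matrix indexed by $k$-tuples. The rate of convergence and the reducible case are among the questions left open in \cite{KE}.

A limit theorem for each fixed $k$ says nothing about tuples whose length grows with the number $n$ of mutations, such as markers of length proportional to $\log n$. In this paper we prove a Berry--Esseen bound that holds with one constant for all $n$, all $k$ and all linear statistics of the $k$-tuple counts that have positive asymptotic variance. Its hypotheses are irreducibility, growth and a spectral gap for $\bM^{(1)}$ alone, and they follow from the hypotheses of \cite{KE}. The bound shows that a statistic is nearly normal as soon as its standard deviation is large compared with the contribution of $k$ consecutive tuples. For long words that cannot overlap themselves it yields the exact threshold for asymptotic normality. For fixed $k$ we also allow reducible matrices, provided that the leading eigenvalue is simple and has a positive left eigenvector.

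For $k=1$ the counts form a P\'olya urn, whose limit theory is classical \cite{AK,smythe,janson04}; see \cite{desmarais} for moment bounds. CLTs are also known for branching processes counted with a fixed characteristic \cite{IKM,KKM}, which may depend on a bounded number of generations \cite{BC}. Tuple counts are not directly of this form, because adjacent symbols can be arbitrarily distant relatives. The form of our bound is modeled on results for $m$-dependent variables \cite{jansonm} and inhomogeneous Markov chains \cite{DH}, and the threshold for long words parallels results on large fringe subtrees \cite{HJ,BHJ}. The proof uses the embedding of Athreya and Karlin \cite{AK}, a weighted martingale in the spirit of \cite{smythe,KE}, Nagaev's operator method \cite{nagaev}, conditioning by Fourier inversion as in \cite{holst}, and a version for trees of an argument of Hoffmann-J{\o}rgensen \cite{hoffmann}.

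Section~\ref{sec:pre} fixes notation and collects facts on the growth of the word. Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:reg} constructs the limiting mean and variance, and Section~\ref{sec:early} gives the martingale approximation. Section~\ref{sec:scale} proves the moment bounds that are uniform in $k$, and Section~\ref{sec:late} completes the proof of the main theorem. Section~\ref{sec:cons} treats reducible matrices and long words, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:pre}
We mostly follow the notation of \cite{elishco,KE}. Let $\cA$ be a finite alphabet and $\cA^\star$ the set of finite words over $\cA$, including the empty word $\emp$. We write $|x|$ for the length of $x$. A vector $h\in\R^{\cA}$ is extended to words by $h(x)=\sum_ih(x_i)$.

\begin{definition}
A \textbf{mutation law} assigns to each $a\in\cA$ a random word $\vartheta(a)\in\cA^\star$ with finitely many possible values. Let $x^{(i)}$ be the word obtained from $x$ by replacing $x_i$ with an independent copy of $\vartheta(x_i)$. The \textbf{mutation system} with starting word $w\ne\emp$ is the Markov chain $S(n)$, $S(0)=w$, that moves from $x$ to $x^{(i)}$ with $i$ uniform. It is absorbed at the step $\zeta=\inf\{n:S(n)=\emp\}$.
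\end{definition}

Put $Y_n=|S(n)|$. For $u\in\cA^k$, the entry $\ct_n^{(k)}(u)$ of the \textbf{count vector} is the number of positions of $S(n)$ at which $u$ begins, when $S(n)$ is read cyclically. Let $\bM=\bM^{(1)}$ be the matrix whose $(b,a)$ entry is the mean number of symbols $b$ in $\vartheta(a)$.

\begin{definition}\label{def:gap}
The system satisfies the \textbf{gap condition} if $\bM$ has an algebraically simple eigenvalue $\tau>1$ with a strictly positive left eigenvector $\bv$, and its other eigenvalues $\lambda$ satisfy
\[
\rho:=\max_{\lambda\neq\tau}\frac{\Re(\lambda)-1}{\tau-1}<\frac12 .
\]
(If $|\cA|=1$, then $\rho=-\infty$.) We write $\alpha=\tau-1$, let $\br$ be the probability vector with $\bM\br=\tau\br$, and normalize $\bv\cdot\br=1$.
\end{definition}

If $\E|\vartheta(a)|=\tau$ for all $a$, one can take $\bv=\1$. If $\bM$ is irreducible, its Perron eigenvalue is simple and both $\bv$ and $\br$ are strictly positive.

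\begin{example}\label{ex:run}
Let $\cA=\{0,1\}$. Suppose that the chosen symbol is deleted, flipped or duplicated with probabilities $p_0$, $p_1$, $p_2$ that sum to one. The eigenvalues of $\bM$ are $2p_2\pm p_1$. Hence $\alpha=p_2-p_0$ and $\rho=1-2p_1/\alpha$, and the gap condition reads $0<p_2-p_0<4p_1$. The running example of \cite{KE} is $p_1=p_2=1/2$, where $\rho=-1$.
\end{example}

We use the continuous-time version of the system \cite{AK}, in which each symbol mutates at rate one. Started from $x$, let $Z_t^x$ be the word at time $t$, let $N_t^x$ be the number of mutations so far, and let $(\cG_t)$ be the natural filtration. Different symbols evolve independently, so $Z_t^{xy}=Z_t^xZ_t^y$ and $N_t^{xy}=N_t^x+N_t^y$ with independent parts. The generator is
\[
LG(x)=\sum_i\E\big[G(x^{(i)})-G(x)\big].
\]
With $\bQ=\bM^T-\bI$ we have $\E h(Z_t^a)=(e^{t\bQ}h)(a)$ for $h\in\R^\cA$. The word after $j$ mutations is $S(j)$, and it is kept for a time with conditional mean $1/Y_j$. Thus, for the system started from $x$ and any $g\ge0$,
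\begin{equation}\label{eq:occ}
\E_x\Big[\frac{g(S(j))}{Y_j};\,j<\zeta\Big]=\int_0^\infty\E\big[g(Z_s^x);\,N_s^x=j,\ Z_s^x\ne\emp\big]\,ds .
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The next two lemmas do not involve the order of the symbols. They assume the gap condition and are proved in the Appendix.

\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item[(a)] Uniformly in the starting word, $\Pr(\zeta=j)\lesssim e^{-cj}$ and $\E[1/Y_j;\,j<\zeta]\lesssim1/(j+1)$.
\item[(b)] For a fixed starting word and each $p\ge1$, $\|(Y_j-\alpha j)\1_{j<\zeta}\|_p\lesssim\sqrt{j+1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cont}
The following hold for all $a\in\cA$.
\begin{enumerate}
\item[(a)] For $t\ge0$ and each $p\geq 1$, we have $\E|Z_t^a|\asymp e^{\alpha t}$, $\big\||Z_t^a|+N_t^a\big\|_p\lesssim e^{\alpha t}$ and $\Pr(|Z_t^a|\ge ce^{\alpha t})\ge c$. For $t\ge1$, also $\Pr(N_t^a\ge ce^{\alpha t})\ge c$. In particular $p_\infty:=\Pr(\zeta=\infty)>0$.
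\item[(b)] $\E\big[1/|Z_t^a|;\,Z_t^a\ne\emp\big]\lesssim e^{-ct}$.
\item[(c)] $\Pr(N_t^x=j)\lesssim|x|/j$ for all words $x$, all $t\geq0$ and all $j\ge1$.
\item[(d)] For $t\ge1$, $\var\big(\E[N_t^a\mid\cG_1]\big)\ge ce^{2\alpha t}$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $|\E e^{\ii\xi N_t^a}|\le1-c_\epsilon$ whenever $t\ge1$ and $\epsilon e^{-\alpha t}\le|\xi|\le\pi$.
\end{enumerate}
\end{lemma}

\section{Main Results and Proof Outline}\label{sec:main}
A linear statistic of the $k$-tuple counts is $f\cdot\ct_n^{(k)}$ for some $f:\cA^k\to\R$. Let $F(x)$ be the sum of $f$ over the $(|x|-k+1)_+$ windows of length $k$ in the word $x$, read non-cyclically, and put
\[
D(f)=\max_{|x|\le2k-1}|F(x)|\ \le\ k\|f\|_\infty .
\]
This is the largest contribution of at most $k$ consecutive tuples. Under the gap condition, Section~\ref{sec:reg} defines a probability vector $\br^{(k)}$ and a positive semi-definite form $\sigma^2(f)=f^T\Sigma^{(k)}f$; see \eqref{eq:mu} and \eqref{eq:sigma}. Both depend only on the mutation law. Let $W$ denote a standard normal variable. If $\sigma(f)>0$, set
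\[
\dist_n(f)=\sup_{y\in\R}\left|\Pr\left(\frac{f\cdot(\ct_n^{(k)}-n\alpha\br^{(k)})}{\sigma(f)\sqrt n}\le y\ \middle|\ S(n)\ne\emp\right)-\Pr(W\le y)\right| .
\]
Without deletions the conditioning has no effect.

\begin{theorem}\label{th:main}
Suppose that $\bM$ is irreducible and the gap condition holds. Let $\beta\in[0,1/2)$ satisfy $\beta>\rho$. There is a constant $C$, depending only on the mutation law, the starting word and $\beta$, such that for all $n,k\ge1$ and all $f:\cA^k\to\R$ with $\sigma(f)>0$,
\[
\dist_n(f)\le C\left(\frac{D(f)}{\sigma(f)\sqrt n}\right)^{1-2\beta}.
\]
In particular, if $\rho<0$, then $\dist_n(f)\le CD(f)/(\sigma(f)\sqrt n)$.
\end{theorem}

When $k$ is fixed, irreducibility is not needed.

\begin{theorem}\label{th:fixed}
Suppose that the gap condition holds. For every fixed $k$, conditioned on $S(n)\neq\emp$,
\[
\frac1{\sqrt n}\big(\ct_n^{(k)}-n\alpha\br^{(k)}\big)\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma^{(k)}).
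\]
Moreover, $\dist_n(f)=O(n^{\beta-1/2})$ for each fixed $f$ with $\sigma(f)>0$ and each $\beta\in[0,1/2)$ with $\beta>\rho$.
\end{theorem}

A word is \textbf{unbordered} if no proper non-empty prefix of it is also a suffix, so that two of its occurrences cannot overlap. For such words we determine the order of the variance without any further assumption.

\begin{corollary}\label{cor:words}
Assume the hypotheses of Theorem~\ref{th:main}. Uniformly over all $n\geq1$ and all unbordered words $u$ of any length $k\ge2\alpha$ with $r(u):=\br^{(k)}(u)>0$,
\[
\sigma^2(\1_u)\asymp r(u),\qquad \min\big\{1,(nr(u))^{-1/2}\big\}\lesssim\dist_n(\1_u)\lesssim(nr(u))^{\beta-1/2}.
\]
Thus, for any sequence $u_n$ of such words, $\dist_n(\1_{u_n})\to0$ if and only if $nr(u_n)\to\infty$. If $\rho<0$, then $\dist_n(\1_u)\asymp\min\{1,(nr(u))^{-1/2}\}$.
\end{corollary}

\begin{remark}[Comparison with the earlier CLT]
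The main theorem of \cite{KE} assumes, among other things, that $\E|\vartheta(a)|=\tau>1$ for all $a$, that $\bM^{(k)}$ is irreducible, and that the non-leading eigenvalues of $\bM^{(k)}$ have real part below $k+(\tau-1)/2$. By the definition of $\bM^{(k)}$ in \cite{KE}, the row vectors that depend only on the first symbol of a tuple form an invariant subspace, on which $\bM^{(k)}$ acts as $\bM+(k-1)\bI$. Hence $\bM$ is irreducible and $\rho<1/2$, so all three results apply. By uniqueness of limits, $\br^{(k)}$ and $\Sigma^{(k)}$ are then the vector and the matrix found in \cite{KE}.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
If $f$ is integer-valued, the normalized statistic lies on a lattice of span $1/(\sigma(f)\sqrt n)$. Therefore $\dist_n(f)\ge c\min\{1,1/(\sigma(f)\sqrt n)\}$, and the exponent in Theorem~\ref{th:main} cannot exceed $1$.

In general it cannot exceed $1-2\rho$ either. Given $\rho\in(0,1/2)$, take $\cA=\{0,1\}$ and $w=0$. Let $\vartheta(a)=aa$ with probability $(1+\rho)/2$, and $\vartheta(a)=a\bar a$ otherwise, where $\bar a=1-a$. For $k=1$ and $f=(1,-1)$ we have $f\cdot\br=0$, and the statistic has mean $\prod_{j\le n}(1+\rho/j)\asymp n^\rho$. After division by $\sqrt n$ all its moments are bounded, by Claim~\ref{cl:early}(a). Integrating the difference of the two distribution functions gives $n^{\rho-1/2}\lesssim\dist_n(f)^{1-\epsilon}$ for every $\epsilon\in(0,1)$. This statistic is the elephant random walk, whose fluctuations are of larger order than $\sqrt n$ when $\rho\ge1/2$ \cite{bercu}. So the threshold $1/2$ in Definition~\ref{def:gap} cannot be raised.
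\end{remark}

\subsection*{Standing Assumptions}
From now on the gap condition holds, and $\beta\in[0,1/2)$ with $\beta>\rho$ is fixed. Then
\begin{equation}\label{eq:exp}
e^{t\bQ}h=e^{\alpha t}(\br\cdot h)\bv+O\big(e^{(\beta\alpha-c)t}\|h\|\big),\qquad h\in\R^\cA .
\end{equation}
Constants may depend on the mutation law, on $w$ and on $\beta$. They do not depend on $n$, $k$ or $f$ unless we say so. Irreducibility is assumed only where it is stated.

\subsection*{Outline of the Proof}
\textbf{Step 1: Regular functionals.} In place of $\bM^{(k)}$ we use functions of a word that are almost additive under concatenation. This class is preserved by the mean evolution, also with deletions, and its growth is governed by $\bM$ alone (Section~\ref{sec:reg}).

\textbf{Step 2: The early steps.} A martingale argument gives a quantitative CLT for a regular functional of $S(m)$, for smooth test functions (Section~\ref{sec:early}).

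\textbf{Step 3: The time scale of a statistic.} Let $D(f)=1$. We show that the centered contribution of the descendants of one symbol has bounded third moment until they number about $1/\sigma^2(f)$ (Section~\ref{sec:scale}). This is the source of the uniformity in $k$ and $f$.

\textbf{Step 4: The late steps.} We split the process at a step $m\asymp n\sigma^2(f)$. Given $S(m)$, the statistic at a fixed later time is a sum of order $m$ weakly dependent terms of size $O(1)$. A local limit estimate for the number of mutations and \eqref{eq:occ} take us back to step $n$. The resulting Gaussian term supplies the smooth test function for Step 2 (Section~\ref{sec:late}).

\section{Regular Functionals and the Limiting Variance}\label{sec:reg}
A \textbf{functional} is a map $G:\cA^\star\to\R$ with $G(\emp)=0$. Put
\[
\delta G(x,y,z)=G(xyz)-G(xy)-G(yz)+G(y).
\]
In particular $\delta G(x,\emp,z)=G(xz)-G(x)-G(z)$. That subword counts are additive up to a bounded error is familiar from the counting quasimorphisms of Brooks \cite{brooks}.

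\begin{definition}
A functional $G$ is \textbf{$K$-regular} if $|G(a)|\le K$ for all $a\in\cA$ and $|\delta G(x,y,z)|\le Ke^{-|y|/K}$ for all words $x,y,z$. A function $\phi(x,a,y)$ of a symbol and its two contexts is \textbf{$K$-local} if $|\phi|\le K$ and, for all arguments,
\[
|\phi(x'x,a,y)-\phi(x,a,y)|\le Ke^{-|x|/K},\qquad|\phi(x,a,yy')-\phi(x,a,y)|\le Ke^{-|y|/K}.
\]
A family is \textbf{regular}, or \textbf{local}, if one $K$ works for all its members.
\end{definition}

In this section and the next, $G$ is $K$-regular and constants may also depend on $K$. Note that $|G(x)|\lesssim|x|$, and that products of local functions are local.

\begin{lemma}\label{lem:local}
If $\eta$ is a possible value of $\vartheta(a)$, then $G(x\eta y)-G(xay)$ is local. If $\phi$ is local, then $\Phi(x)=\sum_i\phi(x_{<i},x_i,x_{>i})$ is regular. In particular $LG$ is regular.
\end{lemma}
\begin{IEEEproof}
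The difference is bounded because $\delta G$ is. Prefixing $x'$ changes it by $\delta G(x',x,\eta y)-\delta G(x',x,ay)$, and the right context is handled in the same way.

In $\delta\Phi(x,y,z)$, a position of $x$ or $z$ at distance $\ell$ from $y$ contributes $O(e^{-(\ell+|y|)/K})$. A position of $y$ contributes four terms. Pairing them according to the more distant end of $y$ bounds their sum by $O(e^{-|y|/(2K)})$. Summing over the positions proves that $\Phi$ is regular.
\end{IEEEproof}

By Lemma~\ref{lem:cont}(a), each symbol of $y$ has descendants at time $t$ with probability at least $c$. Hence, uniformly in $t$,
\begin{equation}\label{eq:defect}
\big|\E\,\delta G(Z_t^x,Z_t^y,Z_t^z)\big|\le K\,\E e^{-|Z_t^y|/K}\lesssim e^{-c|y|}.
\end{equation}
The backward equation for $h_t(a)=\E G(Z_t^a)$ has the form $\partial_th_t=\bQ h_t+O(\sup|\delta G|)$. By \eqref{eq:exp} and variation of constants, there is a number $\mu(G)$ such that
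\begin{equation}\label{eq:mu}
\lim_{t\to\infty}e^{-\alpha t}\E G(Z_t^x)=\mu(G)\,\bv(x),\qquad \br\cdot h_t=\mu(G)e^{\alpha t}+O(\sup|\delta G|),
\end{equation}
where the last implied constant does not depend on $K$. The map $\mu$ is linear and monotone, and $\mu(h)=\br\cdot h$ for $h\in\R^\cA$. In particular $\mu(|\cdot|)=1$ and $|\mu(G)|\le\sup_{x\neq\emp}|G(x)|/|x|$. By the Markov property, the functional $x\mapsto\E G(Z_t^x)$ has $\mu$-value $e^{\alpha t}\mu(G)$. Integrating $\partial_t\E G(Z_t^x)=\E LG(Z_t^x)$ shows that $\mu(LG)=\alpha\mu(G)$.

Write $\mu=\mu(G)$ and define
\begin{gather*}
X_t^x=G(Z_t^x)-\alpha\mu N_t^x,\qquad G_t(x)=\E X_t^x,\qquad V_t(x)=\var X_t^x,\\
H_t=\partial_tG_t,\qquad\Gamma_t(x)=\sum_i\E\big(G_t(x^{(i)})-G_t(x)-\alpha\mu\big)^2 .
\end{gather*}
The backward and forward equations give
\begin{equation}\label{eq:H}
H_t(x)=LG_t(x)-\alpha\mu|x|=\E H_0(Z_t^x).
\end{equation}
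It follows that $\partial_tH_t=LH_t$, $\mu(H_t)=0$, $\mu(G_t)=\mu$ and $(G_t)_s=G_{t+s}$. To control these functionals, we show that the law of an end of the word settles down exponentially fast.

\begin{lemma}\label{lem:end}
Let $b:\cA^\star\to\R$ satisfy $|b(zz')-b(z)|\le Ke^{-|z|/K}$ for all $z,z'$. Then $|\partial_t\E b(Z_t^a)|\lesssim e^{-ct}$. The same holds if $zz'$ is replaced by $z'z$ in the hypothesis.
\end{lemma}
\begin{IEEEproof}
We may assume $b(\emp)=0$, so that $|b|\le K$. Put $g_t(a)=\E b(Z_t^a)$, $q_t(a)=\Pr(Z_t^a=\emp)$ and $q=\lim q_t$. Lemma~\ref{lem:cont}(a) gives $q\le1-c$. By Lemma~\ref{lem:cont}(b),
\[
0\le q(a)-q_t(a)\le\E\big[(1-c)^{|Z_t^a|};\,Z_t^a\ne\emp\big]\lesssim e^{-ct}.
\]
Let $\eta$ be a possible value of $\vartheta(a)$. Again by Lemma~\ref{lem:cont}(b), replacing $Z_t^\eta$ by the first non-empty word among the $Z_t^{\eta_j}$ changes $\E b(Z_t^\eta)$ by $O(e^{-ct})$. The backward equation therefore reads $\partial_tg_t=\bA g_t+e_t$, where $\|e_t\|\lesssim e^{-ct}$ and
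\[
(\bA g)(a)=\E\sum_j\Big(\prod_{i<j}q(\eta_i)\Big)g(\eta_j)-g(a),\qquad\eta=\vartheta(a).
\]
Since $q(a)=\E\prod_iq(\eta_i)$, we have $\bA(\1-q)=0$. The vector $\1-q$ is positive and the off-diagonal entries of $\bA$ are non-negative. So $\bA$ is similar to the generator of a finite Markov chain, and $\|\bA e^{t\bA}\|\lesssim e^{-ct}$. The claim follows from
\[
\partial_tg_t=\bA e^{t\bA}g_0+\int_0^t\bA e^{(t-s)\bA}e_s\,ds+e_t .
\]
Reversing all words gives the second statement.
\end{IEEEproof}

\begin{lemma}\label{lem:growth}
Uniformly in $t\ge0$ and in $x,a,y$,
\begin{equation}\label{eq:psi}
\psi_t(x,a,y):=\E G_t(x\vartheta(a)y)-G_t(xay)-\alpha\mu-H_t(a)=O(e^{-ct}).
\end{equation}
The families $e^{-\beta\alpha t}G_t$, $e^{-(\beta\alpha-c)t}H_t$ and $e^{-2\beta\alpha t}\Gamma_t$, $t\ge0$, are regular.
\end{lemma}
\begin{IEEEproof}
For fixed words $x',y'$ let
\[
b(z)=G(x'zy')-G(x')-G(z)-G(y')=\delta G(x',\emp,z)+\delta G(z,\emp,y')+\delta G(x',z,y').
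\]
Lemma~\ref{lem:end} applies to each of the three terms, uniformly in $x',y'$. By \eqref{eq:H}, $\psi_t(x,a,y)$ is the average of
\[
\E b(Z_t^{\vartheta(a)})-\E b(Z_t^a)=\partial_t\E b(Z_t^a)
\]
over independent words $x'$ and $y'$ distributed as $Z_t^x$ and $Z_t^y$. This proves \eqref{eq:psi}.

Since $N_t^x$ is additive in $x$, the left side of \eqref{eq:defect} equals $|\delta G_t(x,y,z)|$. As in Lemma~\ref{lem:local}, the family $\psi_t$ is therefore local. Taking the geometric mean of the locality bound and \eqref{eq:psi}, we find that $e^{ct}\psi_t$ is local for a smaller $c$. By \eqref{eq:H},
\[
H_t(x)=g_t(x)+\sum_i\psi_t(x_{<i},x_i,x_{>i}),\qquad g_t:=(H_t(a))_{a\in\cA}.
\]
The equation $\partial_tH_t=LH_t$ now gives $\partial_tg_t=\bQ g_t+O(e^{-ct})$. Because $\mu(H_0)=0$, we have $e^{-\alpha t}\br\cdot g_t\to0$. Integrating from $t$ to infinity yields $\br\cdot g_t=O(e^{-ct})$. By \eqref{eq:exp}, the complementary component of $g_t$ is $O(e^{(\beta\alpha-c)t})$, after decreasing $c$. Lemma~\ref{lem:local} gives the statement on $H_t$. Integrating $g_t$ gives $G_t(a)=O(e^{\beta\alpha t})$, which with \eqref{eq:defect} is the statement on $G_t$. The statement on $\Gamma_t$ follows from Lemma~\ref{lem:local}.
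\end{IEEEproof}

Since $\beta<1/2$, we can define the \textbf{limiting variance}
\begin{equation}\label{eq:sigma}
\sigma^2(G)=\alpha\int_0^\infty e^{-\alpha s}\mu(\Gamma_s)\,ds .
\end{equation}
It is a quadratic form in $G$, and $\sigma^2(G_t)\lesssim e^{2\beta\alpha t}$. The process $G_{t-s}(Z_s^x)-\alpha\mu N_s^x=\E[X_t^x\mid\cG_s]$ is a martingale. Summing its squared jumps gives
\begin{equation}\label{eq:iso}
\var\big(\E[X_t^x\mid\cG_{t'}]\big)=\int_0^{t'}\E\,\Gamma_{t-s}(Z_s^x)\,ds,\qquad 0\le t'\le t.
\end{equation}
Taking $t'=t$ we obtain $\mu(V_t)=\int_0^te^{\alpha(t-s)}\mu(\Gamma_s)\,ds$, and so
\begin{equation}\label{eq:split}
e^{\alpha t}\sigma^2(G)=\alpha\mu(V_t)+\sigma^2(G_t).
\end{equation}

Now let $F$ be the functional attached to $f:\cA^k\to\R$ in Section~\ref{sec:main}. The quantity $\delta F(x,y,z)$ is the sum of $f$ over the windows of $xyz$ that meet both $x$ and $z$. These windows are consecutive, and there are fewer than $k$ of them. Also, the windows of $x$ can be split into $\lfloor|x|/k\rfloor$ groups of at most $k$ consecutive ones. Hence
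\begin{equation}\label{eq:F}
|\delta F(x,y,z)|\le D(f)\1_{|y|<k},\qquad|F(x)|\le D(f)\frac{|x|}k,\qquad\big|f\cdot\ct_n^{(k)}-F(S(n))\big|\le D(f),
\end{equation}
where the last bound accounts for the fewer than $k$ windows that wrap around. So $F$ is regular, with a constant that depends on $k$ and $f$. We define $\br^{(k)}$ by $f\cdot\br^{(k)}=\mu(F)$, and we set $\sigma^2(f)=\sigma^2(F)$.

\begin{example}
In Example~\ref{ex:run}, take $k=1$ and $f=(1,-1)$. Then $\mu(F)=0$, $F_t=e^{\rho\alpha t}F$ and $\Gamma_t(x)=(1+3p_1)e^{2\rho\alpha t}|x|$. Thus $\sigma^2(f)=(1+3p_1)/(1-2\rho)$.
\end{example}

\section{Martingale Approximation of the Early Steps}\label{sec:early}
In this section we return to discrete time and prove a CLT for a regular functional $G$.

\begin{claim}\label{cl:early}
Let $m\ge1$ and $U=G(S(m))-\alpha\mu m$.
\begin{enumerate}
\item[(a)] For each $p\ge2$, $\|U\1_{m<\zeta}\|_p\lesssim\sqrt m$.
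\item[(b)] If $g\in C^3(\R)$ satisfies $\|g^{(i)}\|_\infty\le m^{-i/2}$ for $0\le i\le3$, then
\[
\E[g(U);\,m<\zeta]=p_\infty\,\E g\big(\sigma(G)\sqrt m\,W\big)+O(m^{\beta-1/2}).
\]
\end{enumerate}
\end{claim}
\begin{IEEEproof}
For $0\le j\le m$ put
\[
t_j=\frac1\alpha\log\frac{m+1}{j+1},\qquad U_j=G_{t_j}(S(j))-\alpha\mu j,\qquad B_j=e^{\beta\alpha t_j},\qquad B_j'=e^{(\beta\alpha-c)t_j},
\]
with $c$ from Lemma~\ref{lem:growth}. Then $U_m=U$, $|U_0|\lesssim m^\beta$ and $B_j\lesssim m^\beta$. Moreover,
\begin{equation}\label{eq:sums}
\sum_jB_j^2\lesssim m,\qquad\sum_j\frac{B_j}{\sqrt{j+1}}\lesssim\sqrt m,\qquad\sum_j\frac{B_j'}{j+1}\lesssim m^\beta .
\end{equation}
All estimates for step $j$ below are on the event $\{j<\zeta\}$, and the norms include its indicator. We have
\begin{equation}\label{eq:incr}
U_{j+1}-U_j=\Big[G_{t_{j+1}}(S(j+1))-G_{t_{j+1}}(S(j))-\alpha\mu\Big]-\int_{t_{j+1}}^{t_j}H_t(S(j))\,dt .
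\end{equation}
Note that $Y_j\lesssim j+1$ and $t_j-t_{j+1}=1/(\alpha(j+1))+O((j+1)^{-2})$. So Lemma~\ref{lem:growth} bounds both terms in \eqref{eq:incr} by $CB_j$. Let $(\cF_j)$ be the filtration of $S$. By \eqref{eq:H}, and since $|\partial_tH_t(x)|=|LH_t(x)|\lesssim B_j'|x|$ on $[t_{j+1},t_j]$,
\begin{equation}\label{eq:drift}
d_j:=\E[U_{j+1}-U_j\mid\cF_j]=\frac{H_{t_{j+1}}(S(j))}{Y_j}\Big(1-\frac{Y_j}{\alpha(j+1)}\Big)+O\Big(\frac{B_j'}{j+1}\Big).
\end{equation}
The first factor is $O(B_j)$, so $\|d_j\|_p\lesssim B_j/\sqrt{j+1}$ by Lemma~\ref{lem:disc}(b). Burkholder's inequality for the martingale part of $U_{j\wedge\zeta}$, together with \eqref{eq:sums}, proves (a).

For any regular $G'$, part (a) implies
\begin{equation}\label{eq:ratio}
\big\|G'(S(j))/Y_j-\mu(G')\big\|_2\lesssim(j+1)^{-1/2}.
\end{equation}
Indeed, on $\{Y_j\ge\alpha j/2\}$ we apply (a) to $G'-\mu(G')|\cdot|$. The event $\{0<Y_j<\alpha j/2\}$ has probability $O(1/(j+1))$, and the ratio is bounded. From \eqref{eq:drift}, \eqref{eq:ratio}, $\mu(H_t)=0$ and the Cauchy--Schwarz inequality we get the better bound $\|d_j\|_1\lesssim B_j'/(j+1)$.

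Let $s_j=\alpha(m+1)\int_{t_{j+1}}^{t_j}e^{-\alpha t}\mu(\Gamma_t)\,dt$, which is an average of $\mu(\Gamma_t)$ over $[t_{j+1},t_j]$. By \eqref{eq:sigma}, $\sum_{j<m}s_j=m\sigma^2(G)+O(m^{2\beta})$. Lemma~\ref{lem:growth} gives $|\partial_t\Gamma_t(x)|\lesssim e^{2\beta\alpha t}|x|$, so $s_j=\mu(\Gamma_{t_{j+1}})+O(B_j^2/(j+1))$. The bracket in \eqref{eq:incr} has conditional second moment $\Gamma_{t_{j+1}}(S(j))/Y_j$. By (a), the integral in \eqref{eq:incr} has $L^1$ norm $O(B_j/\sqrt{j+1})$. With \eqref{eq:ratio}, this gives
\[
\big\|\E[(U_{j+1}-U_j)^2\mid\cF_j]-s_j\big\|_1\lesssim B_j^2/\sqrt{j+1}.
\]

We now use Lindeberg's replacement method. Put $g_j(y)=\E g\big(y+(s_j+\dots+s_{m-1})^{1/2}W\big)$, so that $g_m=g$. Taylor's formula gives
\[
\big|\E[g_{j+1}(U_{j+1})-g_j(U_j);\,j<\zeta]\big|\lesssim\frac{B_j'}{(j+1)\sqrt m}+\frac{B_j^2}{m\sqrt{j+1}}+\frac{B_j^3}{m^{3/2}} .
\]
Summing with \eqref{eq:sums}, we obtain $\E g_{m\wedge\zeta}(U_{m\wedge\zeta})=g_0(0)+O(m^{\beta-1/2})$. On $\{\zeta=j\le m\}$ we have $U_j=-\alpha\mu j$, and hence $g_j(U_j)=g_0(0)+O(jm^{\beta-1/2})$. By Lemma~\ref{lem:disc}(a),
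\[
\E[g(U);\,m<\zeta]=p_\infty\,g_0(0)+O(m^{\beta-1/2}).
\]
Finally, $g_0(0)=\E g(\sigma(G)\sqrt m\,W)+O(m^{2\beta-1})$, which proves (b).
\end{IEEEproof}

\section{The Time Scale of a Statistic}\label{sec:scale}
In this section and the next, $D(f)=1$. The symbols $\mu,\sigma,X_t,F_t,V_t,H_t,\Gamma_t$ refer to $G=F$. The identities of Section~\ref{sec:reg} hold for $F$, but its estimates would give constants that depend on $k$. We will apply these estimates to $F_t$ for suitable $t$ instead. From here on, ``regular'' means regular uniformly in $k$ and $f$.

Let $t_*=\alpha^{-1}\log k$. For $t\ge t_*$, each symbol has at least $ck$ descendants with probability at least $c$, independently of the others. With \eqref{eq:F}, this gives
\begin{equation}\label{eq:short}
|\delta F_t(x,y,z)|\le\Pr(|Z_t^y|<k)\lesssim e^{-c|y|},\qquad t\ge t_* .
\end{equation}
By \eqref{eq:F} we also have $|\mu|\le1/k$, and therefore $\|X_t^a\|_2\lesssim e^{\alpha t}/k\le1$ for $t\le t_*$.

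\begin{lemma}\label{lem:cov}
Let $t\ge t_*$, and suppose that $\|X_t^a\|_2\le K$ for all $a$. Then $F_t(x)$ and the entries of the covariance matrix of $(X_t^x,e^{-\alpha t}N_t^x)$ are regular functionals of $x$, and $\sigma^2e^{\alpha t}\lesssim1$. The constants may depend on $K$.
\end{lemma}
\begin{IEEEproof}
For $F_t$ this is \eqref{eq:short}. Write $(X_t^x,e^{-\alpha t}N_t^x)=\sum_i\chi_i$, where
\[
\chi_i=\big(X_t^{x_i}+\delta F(Z_t^{x_{<i}},\emp,Z_t^{x_i}),\ e^{-\alpha t}N_t^{x_i}\big).
\]
These vectors are bounded in $L^2$. If $x_{<i}$ is replaced by its last $\ell$ symbols, $\chi_i$ changes only when those symbols have fewer than $k$ descendants. By \eqref{eq:short}, the change is $O(e^{-c\ell})$ in $L^2$. Taking $\ell=i-j-1$ shows that $\cov(\chi_i,\chi_j)=O(e^{-c(i-j)})$ for $j<i$. Hence
\[
\cov(\chi_i,\chi_i)+\sum_{j<i}\big(\cov(\chi_i,\chi_j)+\cov(\chi_j,\chi_i)\big)
\]
is a bounded function of $(x_{<i},x_i)$. Suppose that $|x_{<i}|=\ell$ and a prefix is added. The terms with $i-j\le\ell/2$ change by $O(e^{-c\ell})$, and the other terms have sum $O(e^{-c\ell})$. So this function is local, and Lemma~\ref{lem:local} applies. The last assertion now follows from \eqref{eq:split}.
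\end{IEEEproof}

In particular $F_{t_*}$ is regular and $\sigma^2k\lesssim1$. For a rare word, $\sigma^2$ is much smaller than $1/k$, and we need to follow $X_t$ far beyond the time $t_*$.

\begin{lemma}\label{lem:L2}
If $\bM$ is irreducible, then $\|X_t^a\|_2\lesssim1+\sigma e^{\alpha t/2}$ for all $t\ge0$ and $a\in\cA$.
\end{lemma}
\begin{IEEEproof}
We may assume $t\ge t_*$. We first bound the mean. Apply \eqref{eq:psi} to the regular functional $F_{t_*}$. By Jensen's inequality, for $s\ge t_*$,
\[
\Gamma_s(x)\ge\frac12\sum_iH_s(x_i)^2-C|x|e^{-2c(s-t_*)} .
\]
Applying $\mu$ and using $\br>0$, we get $|H_s(a)|\lesssim\mu(\Gamma_s)^{1/2}+e^{-c(s-t_*)}$. By the Cauchy--Schwarz inequality and \eqref{eq:sigma},
\[
|F_t(a)|\lesssim1+\int_{t_*}^t\mu(\Gamma_s)^{1/2}ds\lesssim1+\sigma e^{\alpha t/2}.
\]

For the variance, put $\nu_t^2=\sum_a\br(a)V_t(a)$. Up to an error $O(|Z_1^a|+N_1^a)$, the variable $X_{t+1}^a$ is a sum of conditionally independent copies of $X_t^b$, one for each symbol $b$ of $Z_1^a$. The variance of this sum is at least its mean conditional variance. Averaging over $a$ with weights $\br$ gives $\nu_{t+1}\ge e^{\alpha/2}\nu_t-C$. By iteration,
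\[
\nu_t\le C+e^{-\alpha j/2}\nu_{t+j}\qquad\text{for all integers }j\geq1 .
\]
For our fixed $f$, \eqref{eq:iso}, \eqref{eq:mu} and dominated convergence show that $e^{-\alpha s}\nu_s^2\to\sigma^2/\alpha$ as $s\to\infty$. Letting $j\to\infty$ gives $\nu_t\le C+\sigma e^{\alpha t/2}/\sqrt\alpha$. Since $\br>0$, this bounds every $V_t(a)$.
\end{IEEEproof}

A Berry--Esseen bound requires third moments. The next lemma obtains them from first moments. As in \cite{hoffmann}, the idea is that a very large value needs two independent large contributions.

\begin{lemma}\label{lem:L3}
Let $\bM$ be irreducible. Suppose that $\E|X_t^a|\le K$ for all $a$ and all $t\le\bar t$. Then $\|X_t^a\|_3\le C$ for all $a$ and all $t\le\bar t$, where $C$ depends on $K$ but not on $\bar t$.
\end{lemma}
\begin{IEEEproof}
Start from one symbol with law $\br$, and drop the superscript. Let $\Psi(\lambda)=\sup_{t\le\bar t}\Pr(|X_t|>\lambda)\le K/\lambda$. Let $R$ bound the lengths of the words $\vartheta(a)$. Below, $\lambda$ exceeds a large constant.

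Fix $t\le\bar t$. Define the \emph{value} of a symbol present at an earlier time as $F$ of the word of its descendants at time $t$, minus $\alpha\mu$ times the number of subsequent mutations in its family up to time $t$. The value $X(b)$ of a mutation $b$ is the value of the mutating symbol just before $b$. Call $b$ \emph{critical} if $|X(b)|>\lambda$ and no mutation descending from $b$ has this property. The symbols produced by a critical mutation have values of modulus at most $\lambda$. Since $|\delta F|\le1$, a critical mutation satisfies
\begin{equation}\label{eq:crit}
\lambda<|X(b)|\le(R+1)\lambda .
\end{equation}
Let $J$ be the number of critical mutations, and $J'$ the number of those with $|X_t-X(b)|>\lambda/2$.

Let $g_s(a)$ be the probability that a mutation of a symbol $a$ at time $t-s$ is critical. It does not depend on $t$. Mutations occur at rate one, so
\[
\pi_t:=\E J=\int_0^te^{\alpha(t-s)}\,\br\cdot g_s\,ds .
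\]
Thus $\pi_t$ is continuous in $t$, $\pi_0=0$, and $\pi_s\le e^{-\alpha(t-s)}\pi_t$ for $s\leq t$. Two critical mutations never descend from one another. Summing over their last common ancestor, and using $\br>0$, we obtain
\begin{equation}\label{eq:pairs}
\E J(J-1)\lesssim\int_0^te^{\alpha(t-s)}\pi_s^2\,ds\lesssim\pi_t^2 .
\end{equation}

Next consider a position $i$ of $Z_{t-s}$, with value $X(i)$. Let $x'$ and $y'$ be the parts of $Z_t$ that descend from the symbols to the left and to the right of $i$. Let $E(i)$ be $F(x')+F(y')$, minus $\alpha\mu$ times the number of mutations not counted in $X(i)$. Then $|X_t-X(i)-E(i)|\le2$. Given $\cG_{t-s}$, the variable $E(i)$ is independent of the future of position $i$. Therefore
\[
\E J'\le\int_0^t\max_ag_s(a)\ \E\,\#\{i:|E(i)|>\lambda/2-2\}\,ds .
\]
A position counted here has $|X_t|>\lambda/8$ or $|X(i)|>\lambda/8$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cont}(a), the mean number of such positions is $O(e^{\alpha(t-s)}\lambda^{-1/2})$. Hence
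\begin{equation}\label{eq:context}
\E J'\lesssim\lambda^{-1/2}\pi_t .
\end{equation}

We have $J\le\1_{|X_t|>\lambda/2}+J'+J(J-1)$. So \eqref{eq:pairs} and \eqref{eq:context} give
\[
\pi_t\le\Psi(\lambda/2)+C\lambda^{-1/2}\pi_t+C\pi_t^2,\qquad t\le\bar t .
\]
For large $\lambda$ this inequality excludes the value $\pi_t=1/(4C)$. By continuity $\pi_t$ stays below that value, and then $\pi_t\le2\Psi(\lambda/2)$.

Finally, if $|X_t|>(R+2)\lambda$, then a critical mutation exists, and $J'\ge1$ by \eqref{eq:crit}. Thus \eqref{eq:context} yields
\[
\Psi\big((R+2)\lambda\big)\lesssim\lambda^{-1/2}\,\Psi(\lambda/2).
\]
Starting from $\Psi(\lambda)\lesssim\lambda^{-1}$, six applications give $\Psi(\lambda)\lesssim\lambda^{-4}$. Since $\br>0$, the lemma follows.
\end{IEEEproof}

Let $\sigma>0$ and define $t_\circ=\max\{t_*,\ \alpha^{-1}\log\sigma^{-2}\}$. When $\bM$ is irreducible, the three lemmas show that for every $T\ge0$,
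\begin{equation}\label{eq:scale}
1\le\sigma^2e^{\alpha t_\circ}\le C,\qquad\max_a\sup_{t\le t_\circ+T}\|X_t^a\|_3\le C_T .
\end{equation}

\section{Fourier Analysis of the Late Steps}\label{sec:late}
In this section we prove Theorem~\ref{th:main}. Irreducibility is used only through \eqref{eq:scale}. Let $T\ge2$ be a large constant, to be chosen in Lemma~\ref{lem:nondeg}, with $e^{\alpha T}\ge2$. Put
\[
m=\lfloor ne^{-\alpha(t_\circ+T)}\rfloor,\qquad t=\frac1\alpha\log\frac nm,\qquad n'=n-m\ge n/2 .
\]
If $m$ is below a constant, then so is $n\sigma^2$, and the theorem is trivial. We therefore assume that $m$ is large. Then $t_\circ+T\le t\le t_\circ+T+1$ and $m\asymp n\sigma^2$. Throughout, $s\in[t-1,t+1]$.

For a non-empty word $x$, which plays the role of $S(m)$, let $(a_s,b_s)$, $\Theta_s$ and $\varphi_s$ be the mean, the covariance matrix and the characteristic function of
\[
\big(X_s^x,\ e^{-\alpha t}N_s^x\big).
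\]
By \eqref{eq:scale} and Lemmas~\ref{lem:cov} and~\ref{lem:growth}, the functionals $F_{t_\circ}$, $F_s$, $H_s$ and the entries of $\Theta_s$ are regular. We measure how atypical $x$ is by
\[
\Delta=\Delta(x)=1+\frac1{\sqrt m}\sum_G\big|G(x)-\alpha m\mu(G)\big|,
\]
where $G(x)$ runs over the five regular functionals
\[
|x|,\qquad H_t(x),\qquad V_t(x),\qquad e^{-\alpha t}\E N_t^x,\qquad e^{-\alpha t}\E|Z_t^x| .
\]
Their $\mu$-values are $1$, $0$, $\mu(V_t)$, $(1-e^{-\alpha t})/\alpha$ and $1$. Claim~\ref{cl:early}(a) gives
\begin{equation}\label{eq:Delta}
\E\big[\Delta(S(m))^4;\,m<\zeta\big]\lesssim1 .
\end{equation}
Put $\kappa^2=\alpha m\mu(V_t)$. Our goal is the following one-sided estimate. A lower bound suffices because the matching upper bound will follow by taking complements.

\begin{claim}\label{cl:late}
For every non-empty word $x$ and every interval $I$ of length at most $m$,
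\[
\E_x\Big[\frac{\alpha n}{Y_{n'}};\ F(S(n'))-\alpha\mu n'\in I,\ n'<\zeta\Big]\ge\Pr\big(F_t(x)+\kappa W\in I\big)-\frac{C\Delta^4}{\sqrt m}.
\]
\end{claim}

The claim is trivial if $\Delta>m^{1/8}$. Until it is proved we assume $\Delta\le m^{1/8}$, so that $\alpha m/2\le|x|\le2\alpha m$.

\subsection{The Covariance Matrix}
\begin{lemma}\label{lem:nondeg}
If $T$ is large enough, then $\kappa^2\asymp m$, both eigenvalues of $\Theta_t$ are of order $m$, and $\|\Theta_s-\Theta_t\|\lesssim m|s-t|$.
\end{lemma}
\begin{IEEEproof}
The upper bounds on $\kappa^2$ and $\Theta_t$ follow from regularity. In the rest of this paragraph, $c$ and $C$ do not depend on $T$. Apply Lemma~\ref{lem:growth} to $F_{t_\circ}$. With \eqref{eq:split} it gives
\[
\alpha\mu(V_t)\ge e^{\alpha T}-Ce^{2\beta\alpha T}\ge e^{\alpha T}/2
\]
for large $T$, and hence $V_t(x)\ge me^{\alpha T}/4$. With \eqref{eq:iso} it gives $\var(\E[X_t^x\mid\cG_1])\le Ce^{2\beta\alpha T}m$. For $\xi\in\R^2$, let $\varsigma\sqrt m$ be the standard deviation of $\xi_1X_t^x+\xi_2e^{-\alpha t}N_t^x$. Apply the triangle inequality to this variable and to its conditional mean given $\cG_1$. By Lemma~\ref{lem:cont}(a) and (d),
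\[
\varsigma\ge ce^{\alpha T/2}|\xi_1|-C|\xi_2|,\qquad\varsigma\ge c|\xi_2|-Ce^{\beta\alpha T}|\xi_1| .
\]
Fix $T$ with $c^2e^{\alpha T/2}>C^2e^{\beta\alpha T}$. The two inequalities then imply $|\xi|\lesssim\varsigma$.

The backward equation for the covariance is $\partial_s\Theta_s(x)=L\Theta_s(x)+\sum_i\E[\mathbf j_i\mathbf j_i^T]$. Here $\mathbf j_i$ is the change of $(a_s,b_s)$ from $x$ to $x^{(i)}$, plus $(-\alpha\mu,e^{-\alpha t})$. By regularity, both terms are $O(|x|)$. This proves the last assertion.
\end{IEEEproof}

From now on $|s-t|$ is smaller than a suitable constant, so both eigenvalues of $\Theta_s$ are of order $m$.

\subsection{Low and High Frequencies}
By \eqref{eq:short}, there is a constant $\ell_0$ such that $\Pr(|Z_s^y|<k)\le1/100$ whenever $|y|\ge\ell_0-1$. A \emph{piece} is a word whose length is between $\ell_0$ and $2\ell_0$. Let $\mathrm{suf}(z)$ be the suffix of $z$ of length $\min\{|z|,k-1\}$. For a piece $y$, define operators on functions of words of length less than $k$, with the supremum norm, by
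\begin{align*}
\cT_y(\xi)g(z)&=\E\Big[\exp\big(\ii\xi_1(F(zZ_s^y)-\alpha\mu N_s^y)+\ii\xi_2e^{-\alpha t}N_s^y\big)\,g\big(\mathrm{suf}(zZ_s^y)\big)\Big],\\
\Pi_yg(z)&=\E g\big(\mathrm{suf}(Z_s^y)\big).
\end{align*}
For all words $z',z''$ we have $F(z'z'')-F(z')=F(\mathrm{suf}(z')z'')$. So if $x=y_1\cdots y_h$ is cut into pieces, then $\varphi_s(\xi)=(\cT_{y_1}(\xi)\cdots\cT_{y_h}(\xi)\1)(\emp)$. The choice of $\ell_0$ gives $\|\cT_y(0)-\Pi_y\|\le1/50$. Since $F(zZ_s^y)-\alpha\mu N_s^y=X_s^y+O(1)$, \eqref{eq:scale} shows that $\cT_y(\xi)$ has bounded derivatives in $\xi$ up to order three.

\begin{lemma}\label{lem:low}
On a disc $|\xi|\le c$, the function $\varphi_s$ has a logarithm that vanishes at $0$ and whose third derivatives are $O(m)$.
\end{lemma}
\begin{IEEEproof}
Let $\cT_1,\dots,\cT_h$ be arbitrary complex operators with $\|\cT_i-\Pi_{y_i}\|<1/6$. Put $g_i=\cT_{i+1}\cdots\cT_h\1$. Let $c_i$ be the constant value of $\Pi_{y_i}g_i$ for $i\geq 1$, and let $c_0=g_0(\emp)$. We show by downward induction that $c_i\ne0$ and $\|g_i/c_i-\1\|\le1$. This is clear for $i=h$. If it holds for $i$, then
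\[
\|g_{i-1}/c_i-\1\|=\|(\cT_i-\Pi_{y_i})g_i/c_i\|\le1/3 .
\]
Hence $|c_{i-1}/c_i-1|\le1/3$ and $\|g_{i-1}/c_{i-1}-\1\|\le(2/3)/(2/3)=1$.

Thus $\sum_i\log(c_{i-1}/c_i)$ is a logarithm of $c_0$ that is holomorphic in $(\cT_1,\dots,\cT_h)$ and bounded by $h$. Give the tuples of operators the maximum norm. By Cauchy's estimates, the Fr\'echet derivatives of order at most three are $O(h)$ on the set where all $\|\cT_i-\Pi_{y_i}\|\le1/12$, whatever the dimension of the space. For $|\xi|\le c$ the operators $\cT_{y_i}(\xi)$ lie in this set, and the chain rule finishes the proof.
\end{IEEEproof}

By Lemmas~\ref{lem:nondeg} and~\ref{lem:low}, we can fix a small $\epsilon\in(0,1)$ such that on $[-2\epsilon,2\epsilon]^2$ the remainder in the second-order Taylor expansion of $\log\varphi_s$ is at most $\xi^T\Theta_s\xi/4$ in modulus. Let $\chi$ be a smooth even function with values in $[0,1]$, supported in this square and equal to one on $[-\epsilon,\epsilon]^2$. Put
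\[
p_s(y,z)=\frac1{4\pi^2}\int\chi(\xi)\varphi_s(\xi)e^{-\ii\xi_1y-\ii\xi_2z}\,d\xi ,
\]
and let $\gamma_s$ be the normal density with mean $(a_s,b_s)$ and covariance $\Theta_s$. Remove the factor $e^{\ii\xi_1a_s+\ii\xi_2b_s}$ from $\chi\varphi_s$, and subtract $e^{-\xi^T\Theta_s\xi/2}$. By Lemma~\ref{lem:low}, as a function of $\xi'=\sqrt m\,\xi$ this difference and its derivatives up to order three are $O(m^{-1/2}e^{-c|\xi'|^2})$. Three integrations by parts give
\begin{equation}\label{eq:llt}
|p_s(y,z)-\gamma_s(y,z)|\lesssim m^{-3/2}\Big(1+\frac{|y-a_s|+|z-b_s|}{\sqrt m}\Big)^{-3}.
\end{equation}

To isolate the event $\{N_s^x=n'\}$ we need all frequencies $|\xi_2|\le\pi e^{\alpha t}$. This range can be arbitrarily long compared with $m$, so a pointwise bound on $\varphi_s$ is not enough. Cut $x$ into five consecutive parts of nearly equal length, and let $(Z^j,N^j)$, $1\le j\le5$, be their words and numbers of mutations at time $s$. Let
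\[
\cE=\big\{|Z^2|\ge k,\ |Z^4|\ge k,\ N^1\ge e^{\alpha t},\ N^5\ge e^{\alpha t}\big\}.
\]
By Lemma~\ref{lem:cont}(a), $\Pr(\cE^c)\lesssim e^{-cm}$. Let $\tilde\varphi_s$ be defined as $\varphi_s$, with the expectation restricted to $\cE$.

\begin{lemma}\label{lem:high}
There is a constant $\epsilon'\in(0,\epsilon]$ such that for $|\xi_1|\le\epsilon'$,
\[
\int_{\epsilon\le|\xi_2|\le\pi e^{\alpha t}}|\tilde\varphi_s(\xi)|\,d\xi_2\lesssim e^{-cm}.
\]
\end{lemma}
\begin{IEEEproof}
Write a piece as $y=ay'$. On the event $|Z_s^{y'}|\ge k$, the suffix $\mathrm{suf}(zZ_s^y)$ does not depend on the evolution of $a$. This event has probability at least $0.99$. So Lemma~\ref{lem:cont}(d) gives $\|\cT_y(0,\xi_2)\|\le1-2c$ in the stated range of $\xi_2$. Since the first derivatives of $\cT_y$ are bounded, $\|\cT_y(\xi)\|\le1-c$ for $|\xi_1|\le\epsilon'$, if $\epsilon'$ is small.

Condition on the evolutions of the second and fourth parts, with $|Z^2|,|Z^4|\ge k$. Then
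\[
F(Z_s^x)=F(Z^1Z^2)+F(Z^2Z^3Z^4)+F(Z^4Z^5)-F(Z^2)-F(Z^4).
\]
So, up to a factor of modulus one, the conditional version of $\tilde\varphi_s$ is a product $A_1A_3A_5$ of expectations over the remaining three parts. The factor $A_3$ is obtained by applying at least $cm$ operators $\cT_y(\xi)$ to a function of modulus one. Hence $|A_3|\le e^{-cm}$. For fixed $\xi_1$ we can write $A_1=\sum_jz_je^{\ii\xi_2e^{-\alpha t}j}$ with $|z_j|\le\Pr(N^1=j)\1_{j\ge e^{\alpha t}}$. By Parseval's identity and Lemma~\ref{lem:cont}(c),
\[
\int_{|\xi_2|\le\pi e^{\alpha t}}|A_1|^2\,d\xi_2=2\pi e^{\alpha t}\sum_j|z_j|^2\le2\pi e^{\alpha t}\max_j|z_j|\lesssim m .
\]
The same holds for $A_5$. The Cauchy--Schwarz inequality bounds the conditional integral by $Cme^{-cm}$, and averaging proves the lemma.
\end{IEEEproof}

\subsection{Returning to Discrete Time}
We use Selberg's minorant \cite{vaaler}: for every bounded interval $I$ and $\epsilon'>0$ there is a continuous integrable function $g\le\1_I$ such that $\int(\1_I-g)=2\pi/\epsilon'$ and $\hat g(\xi_1)=\int g(y)e^{-\ii\xi_1y}dy$ vanishes for $|\xi_1|>\epsilon'$.

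\begin{IEEEproof}[Proof of Claim~\ref{cl:late}]
Let $z_0=e^{-\alpha t}n'=m(1-e^{-\alpha t})$. By Fourier inversion in both variables,
\[
\Pr(X_s^x\in I,\ N_s^x=n')\ge\E\big[g(X_s^x);\,N_s^x=n',\ \cE\big]=\frac{e^{-\alpha t}}{4\pi^2}\int_{|\xi_2|\le\pi e^{\alpha t}}\hat g(\xi_1)\tilde\varphi_s(\xi)e^{-\ii\xi_2z_0}\,d\xi .
\]
We have $|\hat g|\lesssim m$ and $\tilde\varphi_s-\chi\varphi_s=\chi(\tilde\varphi_s-\varphi_s)+(1-\chi)\tilde\varphi_s$. By Lemma~\ref{lem:high} and the bound on $\Pr(\cE^c)$, replacing $\tilde\varphi_s$ by $\chi\varphi_s$ changes the integral by $O(e^{-cm})$. After this replacement the right side equals $e^{-\alpha t}\int g(y)p_s(y,z_0)\,dy$. Replacing $g$ by $\1_I$ changes the last integral by at most $C\sup_y|p_s(y,z_0)|$. With \eqref{eq:llt} and $ne^{-\alpha t}=m$, we get
\begin{equation}\label{eq:fixeds}
\alpha n\Pr(X_s^x\in I,\ N_s^x=n')\ge\alpha m\int_I\gamma_s(y,z_0)\,dy-C\Big(1+\frac{|z_0-b_s|}{\sqrt m}\Big)^{-2}-Ce^{-cm}.
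\end{equation}
By Lemma~\ref{lem:disc}(a), $\Pr(N_s^x=n',\ Z_s^x=\emp)\lesssim e^{-cn}$. So \eqref{eq:fixeds} remains true when the event $Z_s^x\ne\emp$ is added on the left. By \eqref{eq:occ}, the left side of the claim is then at least the integral of the right side of \eqref{eq:fixeds} over any admissible range of $s$.

The definition of $\Delta$ gives
\[
b_t=z_0+O(\Delta\sqrt m),\qquad\partial_sb_s|_{s=t}=\alpha m+O(\Delta\sqrt m),\qquad\partial_sa_s|_{s=t}=H_t(x)=O(\Delta\sqrt m).
\]
The second derivatives of $a_s$ and $b_s$ are $O(m)$. Put $\omega_0=(z_0-b_t)/(\alpha\sqrt m)=O(\Delta)$, and integrate over $s=t+(\omega_0+\omega)/\sqrt m$ with $|\omega|\le m^{1/8}$. In this range $|s-t|\lesssim m^{-3/8}$, and
\[
a_s=a_t+O(\Delta^2+\omega^2),\qquad b_s=z_0+\alpha\omega\sqrt m+O(\Delta^2+\omega^2),\qquad\Theta_s=\Theta_t+O\big((\Delta+|\omega|)\sqrt m\big).
\]
Since $\Delta^2+\omega^2\le2m^{1/4}$, the error terms in \eqref{eq:fixeds} integrate to $O(m^{-1/2})$. Let $\gamma$ be the centered normal density with covariance $\Theta_t$. The mean value theorem gives
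\[
\big|\gamma_s(y,z_0)-\gamma(y-a_t,-\alpha\omega\sqrt m)\big|\lesssim m^{-3/2}(\Delta^2+\omega^2)\,e^{-c\omega^2-c(y-a_t)^2/m}.
\]
Hence the main term of \eqref{eq:fixeds} integrates to
\[
\alpha\sqrt m\int_\R\int_I\gamma(y-a_t,-\alpha\omega\sqrt m)\,dy\,d\omega+O\Big(\frac{\Delta^2}{\sqrt m}\Big)=\Pr\big(F_t(x)+V_t(x)^{1/2}W\in I\big)+O\Big(\frac{\Delta^2}{\sqrt m}\Big).
\]
Finally, $V_t(x)=\kappa^2+O(\Delta\sqrt m)$, so replacing $V_t(x)^{1/2}$ by $\kappa$ costs $O(\Delta/\sqrt m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
By homogeneity we may assume $D(f)=1$. Put $\Xi=F(S(n))-\alpha\mu n$. Let $I$ be an interval of length at most $m$, and let $g_I(y)=\Pr(y+\kappa W\in I)$. Lemma~\ref{lem:disc}(b) with $p=4$ gives $\E[|\alpha n/Y_n-1|;\,n<\zeta]\lesssim n^{-1/2}$. Use the Markov property at step $m$, Claim~\ref{cl:late} for the interval $I+\alpha\mu m$, and \eqref{eq:Delta}. This gives
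\[
\Pr(\Xi\in I,\ n<\zeta)\ge\E\big[g_I\big(F_t(S(m))-\alpha\mu m\big);\,m<\zeta\big]-Cm^{-1/2}.
\]
The functional $F_t$ is regular, $\mu(F_t)=\mu$, and $\|g_I^{(i)}\|_\infty\lesssim m^{-i/2}$ for $i\le3$. So Claim~\ref{cl:early}(b) applies to a constant multiple of $g_I$. By \eqref{eq:split}, $\kappa^2+m\sigma^2(F_t)=me^{\alpha t}\sigma^2=n\sigma^2$. Since $\Pr(n<\zeta)=p_\infty+O(e^{-cn})$, we obtain
\[
\Pr(\Xi\in I\mid n<\zeta)\ge\Pr(\sigma\sqrt n\,W\in I)-Cm^{\beta-1/2}.
\]
This extends to all intervals, by intersecting them with $[-m/2,m/2]$. Applying it to a half-line and to its complement bounds the Kolmogorov distance by $Cm^{\beta-1/2}$. By \eqref{eq:F}, replacing $F(S(n))$ by $f\cdot\ct_n^{(k)}$ adds at most $1/(\sigma\sqrt n)$. As $m\asymp n\sigma^2$, the theorem follows.
\end{IEEEproof}

\section{Reducible Matrices and Long Words}\label{sec:cons}
We now prove the two remaining results of Section~\ref{sec:main}.

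\begin{IEEEproof}[Proof of Theorem~\ref{th:fixed}]
Fix $f$, and let constants depend on it. Apply Claim~\ref{cl:early}(b) with $G=F$ and $m=n$ to $g(y)=\cos(y/\sqrt n)$ and $g(y)=\sin(y/\sqrt n)$. With \eqref{eq:F}, this shows that the conditional characteristic function of the normalized count vector at the point $f$ tends to $e^{-\sigma^2(f)/2}$. This is the CLT.

If constants may depend on $f$, then \eqref{eq:scale} holds without irreducibility, by Lemma~\ref{lem:cont}(a), because $t_\circ$ is a fixed number. Section~\ref{sec:late} then gives the rate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:words}]
Let $f=\1_u$. Occurrences of $u$ do not overlap, so $D(f)=1$ and $0<\mu=r(u)\le1/k$. Define $s$ by $e^{\alpha s}=e^\alpha/\mu$; then $s\ge t_*+1$. We show that $\sigma^2e^{\alpha s}\asymp1$. The corollary then follows from Theorem~\ref{th:main} and the lattice bound in Remark~\ref{rem:sharp}.

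For the upper bound, note that $F\ge0$ and $\br>0$. So \eqref{eq:mu} gives $\E F(Z_t^a)\lesssim1$ for $t\le s$. Also $\mu\E N_t^a\lesssim1$, and hence $\E|X_t^a|\lesssim1$ for $t\le s$. Lemmas~\ref{lem:L3} and~\ref{lem:cov} give $\sigma^2e^{\alpha s}\lesssim1$.

For the lower bound we use that $F$ is integer-valued. Since $k\ge2\alpha$, we have $2\pi\alpha\mu\le\pi$, and Lemma~\ref{lem:cont}(d) gives $|\E e^{2\pi\ii\alpha\mu N_s^a}|\le1-c$. Every real random variable $X$ satisfies $1-|\E e^{\ii X}|\le\var(X)/2$. Therefore
\begin{equation}\label{eq:integer}
\var(J-\alpha\mu N_s^a)\ge c\qquad\text{for every integer-valued random variable }J.
\end{equation}
Write a long word as $x=y_0a_1y_1\cdots a_hy_h$, where the $a_i$ are symbols and $h\ge c|x|$. By \eqref{eq:short}, we can do this so that $\Pr(|Z_s^{y_i}|<k)\le1/4$ for all $i$. Call $i$ \emph{free} if $Z_s^{y_{i-1}}$ and $Z_s^{y_i}$ both have length at least $k$. Condition on the evolutions of all the $y_i$, and of the $a_i$ with $i$ not free. Then $X_s^x$ is a constant plus a sum of independent terms $F(Z_s^{y_{i-1}}Z_s^{a_i}Z_s^{y_i})-\alpha\mu N_s^{a_i}$, one for each free $i$. The mean number of free indices is at least $h/2$. By \eqref{eq:integer}, $V_s(x)\ge c|x|-C$ for all $x$, so $\mu(V_s)\ge c$. Now \eqref{eq:split} gives $\sigma^2e^{\alpha s}\ge c$.
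\end{IEEEproof}

\begin{example}
In Example~\ref{ex:run}, suppose that $0<p_2-p_0<2p_1$, so that $\rho<0$. This includes the running example of \cite{KE}. Then $\dist_n(f)\le Ck\|f\|_\infty/(\sigma(f)\sqrt n)$ for all $k$ and all $f$ with $\sigma(f)>0$. For the unbordered words $u=0^{k-1}1$ with $k\ge2$ and $nr(u)\ge1$, the distance $\dist_n(\1_u)$ is of exact order $(nr(u))^{-1/2}$.
\end{example}

\section{Conclusion}\label{sec:conc}
For a mutation system whose one-symbol matrix is irreducible and satisfies the gap condition, we proved a normal approximation for statistics of $k$-tuples that is uniform in $k$. Deletions and unequal mean replacement lengths are allowed. The bound gives the exact range of asymptotic normality for counts of long unbordered words, and the exact order of their error when $\rho<0$.

Several questions remain. For $0\le\rho<1/2$ we reach the exponent $1-2\rho$ only up to an arbitrarily small loss, and we have not determined the behavior at the endpoint. In the reducible case our constants depend on the statistic, and a multiple leading eigenvalue is not covered. It would also be interesting to find the limit law of the count of $u_n$ when $nr(u_n)$ stays bounded.

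\appendix
\subsection{Proof of Lemma~\ref{lem:disc}}
\begin{IEEEproof}
Write $v_j=\bv(S(j))\asymp Y_j$. On $\{j<\zeta\}$, the increment of $v_j$ is bounded and has conditional mean $\alpha v_j/Y_j\ge2c$. Azuma's inequality gives $\Pr(\zeta\ge j,\ v_j\le cj)\le e^{-c'j}$ for every starting word. This proves (a).

For (b), let $z_j=\ct_j^{(1)}-v_j\br$. This vector lies in the $\bM$-invariant subspace $\bv^\perp$. Its increment is bounded and has conditional mean $(\bM-\bI)z_j/Y_j$. Since $\beta>\rho$, there is an inner product on $\bv^\perp$ with $\langle(\bM-\bI)z,z\rangle\le\beta\alpha|z|^2$. For an integer $p\ge1$ put
\[
\Lambda(z,v)=\Big(\frac{1+|z|^2}{1+v}\Big)^p .
\]
In the convex region $|z|\le Cv$, which contains the process, the second derivatives of $\Lambda$ are $O(\Lambda^{1-1/p}/(1+v))$, and $\Lambda/(1+v)\lesssim\Lambda^{1-1/p}$. By Taylor's formula, on $\{j<\zeta\}$ the increment of $\Lambda_j=\Lambda(z_j,v_j)$ has conditional mean at most
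\[
\frac{-p\alpha(1-2\beta)\Lambda_j+C\Lambda_j^{1-1/p}}{Y_j}\le\frac{-c\Lambda_j+C}{Y_j}.
\]
Let $l_j=\E[\Lambda_j;\,j<\zeta]$. From $Y_j\lesssim j+1$ and (a) we get $l_{j+1}\le l_j+(C-cl_j)/(j+1)$, where we may take $c\le1$. So $l_j$ is bounded, and $\|z_j\1_{j<\zeta}\|_{2p}\lesssim\sqrt{j+1}$.

Since $z_j/Y_j$ is bounded, the Azuma bound above gives $\|(z_j/Y_j)\1_{j<\zeta}\|_{2p}\lesssim(j+1)^{-1/2}$. We have $Y_j=v_j+\1\cdot z_j$, so the increment of $v_j-\alpha j$ has conditional mean $-\alpha\1\cdot z_j/Y_j$. Summing these means and applying Burkholder's inequality to the martingale part proves (b).
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:cont}}
\begin{IEEEproof}
(a) We have $\E\bv(Z_t^a)=e^{\alpha t}\bv(a)$ and $\bv(z)\asymp|z|$. For integers $p\ge2$, $L(\bv^p)\le p\alpha\bv^p+C\bv^{p-1}$. By induction, $\E|Z_t^a|^p\lesssim e^{p\alpha t}$. The process $N_t^a-\int_0^t|Z_s^a|\,ds$ is a martingale with quadratic variation $N_t^a$, so Burkholder's inequality gives the moment bound for $N_t^a$. Also $\E N_t^a\asymp e^{\alpha t}$ for $t\ge1$. The two probability bounds follow from the Paley--Zygmund inequality.

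(b) Let $\phi(z)=1/(K+\bv(z))$ for $z\ne\emp$, and $\phi(\emp)=0$. If $K$ is large, then for $z\ne\emp$,
\[
L\phi(z)\le-\frac{\alpha\bv(z)}{(K+\bv(z))^2}+\frac{C|z|}{(K+\bv(z))^3}\le-c\,\phi(z).
\]
Hence $\E\phi(Z_t^a)\lesssim e^{-ct}$.

(c) The time of the first mutation has density at most $|x|$ and is independent of the subsequent evolution. Conditioning on it and applying \eqref{eq:occ} to the system started from $S(1)$, we get
\[
\Pr(N_t^x=j)\le|x|\,\E_x[1/Y_j;\,j<\zeta]+\Pr\nolimits_x(\zeta=j).
\]
Now use Lemma~\ref{lem:disc}(a).

(d) With probability $e^{-1}$ there is no mutation in $[0,1]$. So the variance in question is at least $e^{-1}(\E N_t^a-\E N_{t-1}^a)^2\ge ce^{2\alpha t}$. Together with the third moments from (a), Taylor's formula gives a constant $\epsilon_1\in(0,1)$ such that
\[
|\E e^{\ii\xi N_s^b}|\le1-c\,\xi^2e^{2\alpha s}\qquad\text{for all }b\in\cA,\ s\ge1,\ |\xi|e^{\alpha s}\le\epsilon_1 .
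\]
We may assume $\epsilon\le\epsilon_1$. If $|\xi|\le\epsilon e^{-\alpha}$, choose $s\in[1,t]$ with $|\xi|e^{\alpha s}=\epsilon$. Otherwise choose $s=1$, and use that $N_1^b$ takes each of the values $0$ and $1$ with positive probability. In both cases $\max_b|\E e^{\ii\xi N_s^b}|\le1-c$, with $c$ depending on $\epsilon$. Conditioning on $\cG_{t-s}$ gives $|\E e^{\ii\xi N_t^a}|\le1-c\Pr(Z_{t-s}^a\ne\emp)$, and (a) completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AK} K.~B. Athreya and S.~Karlin, ``Embedding of urn schemes into continuous time Markov branching processes and related limit theorems,'' \emph{Ann. Math. Statist.}, vol.~39, pp.~1801--1817, 1968.
\bibitem{bercu} B.~Bercu, ``A martingale approach for the elephant random walk,'' \emph{J. Phys. A}, vol.~51, 015201, 2018.
\bibitem{BC} G.~Berzunza Ojeda and H.~Connor, ``Central limit theorem for supercritical Crump--Mode--Jagers processes counted with non-individual random characteristics,'' arXiv:2511.19391.
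\bibitem{BHJ} G.~Berzunza Ojeda, C.~Holmgren, and S.~Janson, ``Large fringe trees for random trees with given vertex degrees,'' arXiv:2604.06012.
\bibitem{brooks} R.~Brooks, ``Some remarks on bounded cohomology,'' in \emph{Riemann Surfaces and Related Topics}, Ann. of Math. Stud., vol.~97, pp.~53--63, 1981.
\bibitem{desmarais} C.~Desmarais, ``Moments of P\'olya urns balanced in expectation,'' arXiv:2603.17804.
\bibitem{DH} D.~Dolgopyat and Y.~Hafouta, ``A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains,'' \emph{Probab. Theory Related Fields}, vol.~186, 2023.
\bibitem{elishco} O.~Elishco, ``On the long-term behavior of $k$-tuples frequencies in mutation systems,'' arXiv:2401.04020.
\bibitem{hoffmann} J.~Hoffmann-J{\o}rgensen, ``Sums of independent Banach space valued random variables,'' \emph{Studia Math.}, vol.~52, pp.~159--186, 1974.
\bibitem{HJ} C.~Holmgren and S.~Janson, ``Limit laws for functions of fringe trees for binary search trees and recursive trees,'' arXiv:1406.6883.
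\bibitem{holst} L.~Holst, ``Some conditional limit theorems in exponential families,'' \emph{Ann. Probab.}, vol.~9, pp.~818--830, 1981.
\bibitem{IKM} A.~Iksanov, K.~Kolesko, and M.~Meiners, ``Asymptotic fluctuations in supercritical Crump--Mode--Jagers processes,'' arXiv:2109.00867.
\bibitem{janson04} S.~Janson, ``Functional limit theorems for multitype branching processes and generalized P\'olya urns,'' \emph{Stochastic Process. Appl.}, vol.~110, pp.~177--245, 2004.
\bibitem{jansonm} S.~Janson, ``A central limit theorem for $m$-dependent variables,'' arXiv:2108.12263.
\bibitem{KKM} K.~Kolesko, A.~Ko{\l}odziejska, and M.~Meiners, ``Asymptotic fluctuations in supercritical multi-type Crump--Mode--Jagers processes,'' arXiv:2607.22414.
\bibitem{KE} L.~Koram and O.~Elishco, ``Central limit theorem for mutation systems,'' arXiv:2604.25445.
\bibitem{lou} H.~Lou, F.~Farnoud, M.~Schwartz, and J.~Bruck, ``Evolution of $k$-mer frequencies and entropy in duplication and substitution mutation systems,'' arXiv:1812.02250.
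\bibitem{malyshev} V.~A. Malyshev, ``Random grammars,'' \emph{Russian Math. Surveys}, vol.~53, pp.~345--370, 1998.
\bibitem{nagaev} S.~V. Nagaev, ``Some limit theorems for stationary Markov chains,'' \emph{Theory Probab. Appl.}, vol.~2, pp.~378--406, 1957.
\bibitem{petrov} A.~I. Petrov, ``Random context-free grammars: supercritical case with a nonzero extinction probability,'' \emph{Teor. Veroyatnost. i Primenen.}, vol.~47, pp.~794--803, 2002.
\bibitem{smythe} R.~T. Smythe, ``Central limit theorems for urn models,'' \emph{Stochastic Process. Appl.}, vol.~65, pp.~115--137, 1996.
\bibitem{vaaler} J.~D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, pp.~183--216, 1985.
\end{thebibliography}
\end{document}
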